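# Regular Cost-Sharing Mechanisms that Guarantee Stable Coalitions in Large Populations are Equivalent to Generalized Nash Bargaining, with Application to P2P Energy Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

In P2P (peer-to-peer) energy sharing and similar applications, self-interested users form coalitions of at most $K$ members and divide each coalition's cost by an agreed mechanism. We ask which mechanisms guarantee that a stable coalition structure exists. A mechanism may use the identities of the members and the costs of all their subcoalitions. We require it to be budget balanced and *regular*: continuous, strictly monotone in the coalition's saving, and, when only the whole coalition saves, giving each member a share that grows from zero without bound. For $K\ge3$ and at least $3K^4$ potential participants, we obtain the following results. (1) A regular mechanism guarantees stability if and only if, on every instance, it has the same stable coalition structures and the same payments in them as one fixed generalized Nash bargaining mechanism. (2) This remains true when the instances are restricted to submodular costs, to totally balanced costs, or to P2P energy sharing with ideal batteries and no service fee. Savings are not assumed to be bounded. (3) For fixed $K$, either a decentralized polynomial-time procedure always finds a stable structure or, provided that there are infinitely many interchangeable participants, deciding existence is NP-hard. (4) The Shapley value and the nucleolus fall on the hard side. For submodular costs and even $K$, the best factor of approximate stability that the Shapley value guarantees, measured in savings, lies between $K/2$ and $K$.

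## 1 Introduction

Users of a sharing service form small groups and divide each group's cost by a mechanism fixed in advance. The mechanism determines which groups the users want to join, and hence whether they can settle on any grouping at all. This paper characterizes the regular mechanisms under which they always can.

### 1.1 P2P Energy Sharing

Chau, Elbassioni and Zhou [1] model P2P energy sharing as coalition formation. Up to $K$ households pool their rooftop PV and batteries and divide the joint bill. The equal-split, proportional-split and egalitarian-split mechanisms studied there always admit a stable coalition structure, in which no group would prefer to break away [2].

These mechanisms see only the standalone bills and the joint bill. Two households with the same standalone bill pay the same, even if the saving depends on the battery of one and the other contributes nothing. The Shapley value and the nucleolus reward contributions by examining the costs of subcoalitions. It is natural to ask whether some mechanism can use this information and still guarantee stability.

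### 1.2 Guaranteeing Stable Coalition Formation

Pycia [3] characterized the stability-inducing sharing rules that see only a coalition's membership and total output, when all outputs can be chosen freely. Under regularity conditions, they are the generalized Nash bargaining rules. Our question differs in two ways. First, a mechanism sees the costs of all subcoalitions. Second, realistic costs cannot be chosen freely. In energy sharing, adding members never reduces a coalition's saving.

The second difference could work in the designer's favor. With submodular costs and no size limit, the grand coalition is stable under the Shapley value [10]. With a size limit, the usual proof of instability builds an odd cycle of coalitions and makes all other coalitions unattractive. That step is now unavailable. A profitable group stays profitable when bystanders join it, and the mechanism may pay the bystanders in ways that break the cycle.

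**Contributions:** Let $K\ge3$, and let there be at least $3K^4$ potential participants.

1. We show that a regular mechanism guarantees stability exactly when it is outcome-equivalent to a generalized Nash bargaining mechanism (Theorem 1). No symmetry among participants is assumed.
2. We prove this separately on every *rich* class of instances. Submodular costs form such a class, as does P2P energy sharing with ideal batteries and no service fee (Proposition 1).
3. We establish a complexity dichotomy for regular mechanisms with infinitely many interchangeable participants. Either a decentralized procedure always succeeds (Theorem 5), or deciding existence is NP-hard (Theorem 2).
4. We rule out the nucleolus and the positively weighted Shapley values (Theorem 3). For submodular costs and even $K$, we determine the worst-case instability of the Shapley value within a factor of two (Theorem 4).

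The main step is an instance that acts as a feedback circuit. It detects a member who receives too much, and responds with outside offers that make the excess unaffordable. The mechanism can disrupt the circuit by paying bystanders, but a counting argument shows that it cannot pay enough of them.

## 2 Related Work

### 2.1 Coalition Formation and Game Theory

Applying a cooperative solution inside each coalition and asking for a stable partition goes back to Shenoy [4]. A common ranking of coalitions ensures existence [5], and so does the weaker top-coalition property [6]. Our algorithm is the standard one for this setting.

The closest result is Pycia's [3]. Our regularity conditions extend his, and Lemma 1 adapts his pairwise alignment argument. His theorem also covers two-sided matching and needs far fewer participants than ours. Gallo and Inarra [7] and Alcalde-Unzu et al. [8] derive stability from consistency and monotonicity of the sharing rule. In these works, a rule does not see the values of subcoalitions.

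For pure Nash equilibria in resource selection games, the answer is very different. There, the rules that guarantee existence are the generalized weighted Shapley values [9]. Levinger et al. [11] show that, with bounded coalition size, stable partitions of weighted graph games may fail to exist and are NP-hard to detect. Utilities in those games are proportional to Shapley values, so the hardness of that particular mechanism is not new.

### 2.2 P2P Energy

The work on which we build [1, 2] studies the strong price of anarchy of particular mechanisms, and observes that the absence of preference cycles is sufficient for existence. Cooperative solutions have also been applied to a single energy community, for instance in [12, 13]. We consider users who choose among many possible communities.

## 3 Model and Notations

### 3.1 General Coalition Formation Model

Fix $K\ge3$ and a finite or infinite population $U$ with $|U|\ge3K^4$. Each participant $i$ has a fixed standalone cost $C_i$. An *instance* consists of a finite set $\mathcal N\subseteq U$ and a cost function $C$ on its subsets, with $C(\varnothing)=0$ and $C(\{i\})=C_i$. We describe it by its *saving function*
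$$v(G)\triangleq\sum_{i\in G}C_i-C(G).$$
A *coalition* is a nonempty set of at most $K$ participants. A *coalition structure* is a partition of $\mathcal N$ into coalitions.

A participant is *null* if her presence never changes the saving. For $|Q|\ge2$, the *unanimity function* $e_Q(G)$ equals $1$ if $Q\subseteq G$ and $0$ otherwise.

A class $\mathcal D$ of saving functions is **rich** if it contains the zero function and is closed under:

- restriction, relabeling, and the addition of null participants;
- multiplication by a nonnegative constant;
- addition of a nonnegative multiple of a unanimity function.

The saving functions of subadditive costs, of totally balanced costs, and of submodular costs each form a rich class. So do the nonnegative combinations of unanimity functions, and so do all saving functions. Savings in a rich class are unbounded, so a coalition's cost may be negative, meaning a net credit.

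### 3.2 Cost-Sharing Mechanisms

A *game* $(G,v)$ is a coalition $G$ together with a saving function $v\in\mathcal D$ on its subsets. A *mechanism* assigns to each game utilities $u_i(G,v)$, $i\in G$, that sum to $v(G)$. Member $i$ pays $C_i-u_i(G,v)$. Within an instance, we write $u_i(G)$ for the utility in the game obtained by restriction to $G$.

A mechanism is **regular** if the following hold whenever $i\in G$ and $|G|\ge2$.

- **(R1)** The map $w\mapsto u_i(G,w\,e_G)$ is an increasing bijection of $[0,\infty)$ onto itself.
- **(R2)** $u_i(G,v)$ is continuous in $v$.
- **(R3)** $u_i(G,v+\eta\,e_G)>u_i(G,v)$ for all $\eta>0$.

Egalitarian-split, proportional-split with positive standalone costs, and the positively weighted Shapley values are regular. The nucleolus satisfies (R1). Equal-split violates (R1) when standalone costs differ, and is then outside our characterization.

The participants in a set $I\subseteq U$ are *interchangeable* if the mechanism commutes with all permutations of $I$.

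### 3.3 Stable Coalition Structures

A coalition $G$ *blocks* a coalition structure if each member has strictly higher utility in $G$ than in the structure. A structure is *stable* if no coalition blocks it. A mechanism *guarantees stability on $\mathcal D$* if every instance in $\mathcal D$ has a stable structure.

A coalition $G$ is *internally stable* if there is no nonempty $S\subsetneq G$ with $u_i(S)>u_i(G)$ for all $i\in S$.

A vector $x$ summing to $v(G)$ is in the *core* of $(G,v)$ if $\sum_{i\in S}x_i\ge v(S)$ for all nonempty $S\subsetneq G$. It is in the *strict core* if all these inequalities are strict.

### 3.4 Bargaining Mechanisms

Give each participant an increasing bijection $f_i:\mathbb R\to\mathbb R$ with $f_i(0)=0$. The *level* $\lambda(G)$ of a game is the unique solution of
$$\sum_{i\in G}f_i(\lambda(G))=v(G).$$
The **bargaining mechanism** $\pi$ gives member $i$ the utility $\pi_i(G)\triangleq f_i(\lambda(G))$. Egalitarian-split has $f_i(\lambda)=\lambda$, and proportional-split has $f_i(\lambda)=C_i\lambda$.

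When $v(G)>0$, the vector $\pi(G)$ maximizes the Nash product $\prod_i\phi_i(x_i)$ over positive divisions of $v(G)$, where $\log\phi_i(x)=\int_1^x dz/f_i^{-1}(z)$. These are the generalized Nash bargaining rules of [3].

All participants rank coalitions by level. Hence repeatedly forming a coalition of highest level among the remaining participants gives a stable structure [5].

## 4 Application to P2P Energy Sharing

We take the energy management problem (EP) of [1] with no service fee and with *ideal batteries*, meaning no losses and no rate limits. User $i$ has net load $y_i(t)$, equal to demand minus PV output, and battery capacity $\mathsf B_i$. The tariffs satisfy $0<\mathsf C^-_{\rm g}<\mathsf C^+_{\rm g}$. A net import $z$ costs
$$\psi(z)\triangleq\mathsf C^+_{\rm g}\max(z,0)-\mathsf C^-_{\rm g}\max(-z,0).$$
Let $y_G$ and $\mathsf B_G$ denote sums over the members of $G$. Then
$$C(G)=\min\Big\{\sum_{t=1}^T\psi\big(y_G(t)+b(t)-b(t-1)\big)\ :\ b(0)=0,\ \ 0\le b(t)\le\mathsf B_G\Big\}.\tag{1}$$

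**Proposition 1.** *Fix the tariffs and the standalone costs. The saving functions arising from (1), over all horizons, net loads and capacities, form a rich class.*

**Remarks:** The results below therefore apply to a mechanism that is only ever used on these energy sharing instances. The mechanism may use all subcoalition bills. Mechanisms that inspect the load profiles directly are not covered.

## 5 Outline of Results

Throughout, $\mathcal D$ is a rich class, $K\ge3$ and $|U|\ge3K^4$. All proofs are in the Appendix.

**Theorem 1.** *For a regular mechanism $u$, the following are equivalent.*

- *(a) $u$ guarantees stability on $\mathcal D$.*
- *(b) There is a bargaining mechanism $\pi$ such that, on every instance in $\mathcal D$, $u$ and $\pi$ have the same stable coalition structures and the same payments in them.*
- *(c) There is a bargaining mechanism $\pi$ such that $u$ and $\pi$ have the same internally stable games, and agree on those games.*

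**Remarks:** A regular mechanism that guarantees stability can use subcoalition costs only in coalitions that never form. In particular, this information cannot improve its strong price of anarchy, or the quality of its best stable structure. If all participants are interchangeable, its stable outcomes are exactly those of egalitarian-split.

When the guarantee fails, even recognizing the failures is hard. An instance is given by the table of savings of its coalitions, and $K$ is fixed.

**Theorem 2.** *Suppose that a regular mechanism has infinitely many interchangeable participants and does not guarantee stability on $\mathcal D$. Then deciding whether an instance in $\mathcal D$ has a stable structure is NP-hard, even if the savings come from a fixed finite set.*

The next result needs only (R1). For three fixed participants $1,2,3$ and $0<a<1$, let $v_a\triangleq(1-a)\,e_{\{1,2\}}+a\,e_{\{1,2,3\}}$.

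**Theorem 3.** *A mechanism that satisfies (R1) and selects a strict core allocation in every $v_a$ does not guarantee stability on $\mathcal D$. If it has infinitely many interchangeable participants, the NP-hardness of Theorem 2 also holds. The nucleolus and all positively weighted Shapley values satisfy the hypotheses of the first statement.*

For $\alpha\ge1$, call a structure *$\alpha$-stable* if no coalition gives each of its members more than $\alpha$ times her current utility.

**Theorem 4.** *Under the Shapley value, every instance with submodular costs has a $K$-stable structure. For even $K$, every rich class contains an instance that has no $\alpha$-stable structure for any $\alpha<K/2$.*

**Remarks:** Utilities under the nucleolus and the weighted Shapley values depend only on savings. Adding a large constant to all standalone costs therefore makes their counterexamples have positive and monotone costs.

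## 6 Decentralized Coalition Formation Algorithm

Participants need not know the functions $f_i$. They repeat two stages until nobody remains.

1. **Marking Stage:** Each remaining participant considers the internally stable coalitions of remaining participants that contain her, including her singleton. She marks those that give her the highest utility.
2. **Commitment Stage:** One or more disjoint coalitions, each marked by all its members, form and leave.

**Theorem 5.** *If a regular mechanism guarantees stability on $\mathcal D$, then on every instance in $\mathcal D$ some coalition can commit in every round, and the outcome is stable. With $n$ participants, the procedure uses $n^{O(K)}$ evaluations and comparisons of utilities.*

## 7 Conclusion

In a large population with bounded coalitions, a regular mechanism guarantees stability only by reproducing the outcomes of generalized Nash bargaining. Submodularity does not enlarge the designer's options, and neither does the structure of ideal energy sharing.

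Our proof uses regularity, unbounded savings and $3K^4$ participants. We have not determined how far these assumptions can be relaxed. Energy sharing with battery losses, and mechanisms that read load profiles, also remain open.

# Appendix

## A Proofs of Theoretical Results

### A.1 Preliminaries

Sections A.1 and A.2 assume only (R1). In a stable structure all utilities are nonnegative, since singletons do not block. Consequently, every member of a formed coalition with zero saving has utility zero.

A *node* is a set $Q$ of exactly $K$ participants for which a term $w\,e_Q$, with $w>0$, is added to the saving function. This term affects no coalition other than $Q$.

An *unstable triangle* consists of three nodes $G_1,G_2,G_3$ with
$$G_1\cap G_2=\{j\},\qquad G_2\cap G_3=\{k\},\qquad G_3\cap G_1=\{i\},$$
where $i,j,k$ are distinct, $j$ strictly prefers $G_2$ to $G_1$, $k$ strictly prefers $G_3$ to $G_2$, and $i$ strictly prefers $G_1$ to $G_3$.

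The instance formed by these nodes has no stable structure, however many null participants are added. At most one node can form. If one does, the next node blocks. If none does, every node blocks.

**Lemma 1.** *If there is no unstable triangle, there is a bargaining mechanism $\pi$ such that $u(Q,w\,e_Q)=\pi(Q,w\,e_Q)$ whenever $|Q|=K$ and $w>0$.*

*Proof.* For $|Q|=K$ and $i,j\in Q$, let $g^Q_{ij}$ map the utility of $i$ in $(Q,w\,e_Q)$ to that of $j$. By (R1), this is an increasing bijection of $[0,\infty)$, and hence continuous.

Take three $K$-sets that intersect as in the display above. We claim that
$$g^{G_3}_{ki}\circ g^{G_2}_{jk}\circ g^{G_1}_{ij}=\mathrm{id}.\tag{2}$$
Otherwise, after reversing the orientation if necessary, the composition maps some $x>0$ to a value below $x$. Choose the saving of $G_1$ so that $i$ receives $x$. Choose that of $G_2$ so that $j$ receives slightly more than in $G_1$. Choose that of $G_3$ so that $k$ receives slightly more than in $G_2$. By continuity, $i$ receives less than $x$ in $G_3$. This is an unstable triangle.

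Given two $K$-sets containing $i$ and $j$, complete both to triangles using the same $G_2,G_3$, whose other members lie outside both sets. By (2), $g^Q_{ij}$ does not depend on $Q$. Call it $g_{ij}$. Equation (2) then gives $g_{jk}\circ g_{ij}=g_{ik}$.

Fix a participant $o$. On $[0,\infty)$, put $f_o=\mathrm{id}$ and $f_i=g_{oi}$ for $i\ne o$. For $\lambda<0$, put $f_i(\lambda)=\lambda$. Then $g_{ij}\circ f_i=f_j$ on $[0,\infty)$, which proves the lemma. ∎

From now on, $f$, $\lambda$ and $\pi$ refer to this mechanism. A participant with utility $f_i(\mu)$ is *at level* $\mu$. A *node at level* $\mu>0$ has $w=\sum_{i\in Q}f_i(\mu)$.

For any game, $\pi(G)$ is in the core exactly when $\lambda(S)\le\lambda(G)$ for all nonempty $S\subsetneq G$. It is in the strict core exactly when all these inequalities are strict.

### A.2 The Feedback Instance

Let $(B,v_B)$ be a game in which all utilities $u_i(B)$ are positive. Define
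$$\Lambda\triangleq\max_{\varnothing\ne S\subseteq B}\lambda(S)>0,\qquad H\triangleq\{i\in B:u_i(B)>f_i(\Lambda)\}.$$
The definition of $\Lambda$ gives
$$v_B(S)\le\sum_{i\in S}f_i(\Lambda)\quad\text{for all }S\subseteq B.\tag{3}$$

Call $B$ a *violation* if $H\ne\varnothing$ and the following condition holds.

> **(∗)** There is no coalition $S\cup W$, with $\varnothing\ne S\subseteq B\setminus H$ and $W\subseteq U\setminus B$, that gives each $i\in S$ at least $u_i(B)$ and each member of $W$ at least $0$, when its saving function is $T\mapsto v_B(T\cap S)$.

**Lemma 2.** *If there is a violation, some instance in $\mathcal D$ has no stable structure. Given an infinite set $I$ of interchangeable participants, the instance can be chosen to have none even after further members of $I$ are added as null participants.*

*Proof.* Fix $\mathcal N\supseteq B$ with $|\mathcal N|=3K^4$, and call the participants outside $B$ *helpers*. Let $\lambda_i\triangleq f_i^{-1}(u_i(B))$ for $i\in B$. Choose $\varepsilon>0$ such that:

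- $2\varepsilon<\lambda_i$ for all $i\in B$, and $3\varepsilon<\lambda_h-\Lambda$ for all $h\in H$;
- under the saving function $T\mapsto v_B(T\cap B)$, no coalition in $\mathcal N$ puts any $i\in B$ at a level in $[\lambda_i-2\varepsilon,\lambda_i)$.

The second requirement excludes only finitely many values. This remains true if we allow additional null members from $I\setminus\mathcal N$, since they are interchangeable. In that case we impose the requirement for these coalitions too, and treat added participants as helpers.

**Construction.** Start from $T\mapsto v_B(T\cap B)$ and add the following nodes. Every position not specified is filled by a new helper.

- For each $i\in B$, add $K^2$ *fallbacks* containing $i$, at level $\lambda_i-2\varepsilon$.
- For each $h\in H$, add one *sensor* containing $h$, at level $\lambda_h-\varepsilon$.
- For each of the $K-1$ helpers $a$ of each sensor, add an *alarm*. This is a tree of nodes, attached below the sensor:
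  - a *root* containing $a$, at level $\Lambda+2\varepsilon$;
  - two *relays* at level $\Lambda+\varepsilon$, each sharing one helper with the root;
  - for each $i\in B$, a *leaf* at level $\Lambda$ that contains $i$ and shares one helper with one relay.

Different parent–child pairs share different helpers. This is possible because $K\ge3$ and $2(K-1)\ge|B|$. Levels strictly decrease from parent to child, and different alarms have no helper in common.

The set $B$ and the fallbacks use at most $K^4$ participants. The sensors and alarms use at most $K^3(K+3)\le2K^4$ helpers. Thus the construction fits in $\mathcal N$, and the instance belongs to $\mathcal D$.

Each node contains at most one member of $B$. Its game is therefore a multiple of its unanimity function, and by Lemma 1 it puts all its members at its level. Every other coalition has saving function $T\mapsto v_B(T\cap B)$. Call such a coalition *ordinary*.

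Suppose that a stable structure exists. Call a helper *bribed* if she has positive utility in a formed ordinary coalition. That coalition has positive saving, so it contains at least two members of $B$ and at most $K-2$ helpers. In particular, fewer than $K^2$ helpers are bribed. An unbribed helper who is not in a formed node has utility zero.

**Step 1: There are few bribes.** Each $i\in B$ is at level at least $\lambda_i-2\varepsilon$. Otherwise none of her fallbacks is formed, and one that contains no bribed helper blocks.

By the choice of $\varepsilon$, every $i\in B$ in a formed ordinary coalition therefore receives at least $u_i(B)$. By (∗), each formed ordinary coalition meeting $B$ contains a member of $H$, whose sensor is then unformed.

Let $t$ be the number of unformed sensors. At most $t$ formed ordinary coalitions meet $B$. Hence
$$\text{at most }(K-2)\,t\text{ helpers are bribed.}\tag{4}$$

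**Step 2: Alarms without bribes work.** Consider an alarm with no bribed helper. Its root, and each of its relays, is formed exactly when its parent is not. Indeed, the node and its parent intersect, so they cannot both form. If neither forms, each member of the node is in a formed child or has utility zero, so the node blocks.

If the sensor is formed, then the root is unformed and both relays are formed. No leaf of this alarm is formed.

If the sensor is unformed, then the root is formed and both relays are unformed. The helpers of an unformed leaf now have utility zero. Since no leaf blocks, every $i\in B$ is at level at least $\Lambda$.

**Step 3: The case $t=0$.** No formed ordinary coalition meets $B$, and nobody is bribed. By Step 2, no leaf is formed. Each $i\in B$ is therefore in a sensor or a fallback, at a level below $\lambda_i$. So $B$ blocks.

**Step 4: The case $t\ge1$.** The unformed sensors carry $(K-1)t$ alarms. By (4), one of these has no bribed helper. By Step 2, every member of $B$ is at level at least $\Lambda$.

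By (3) and budget balance, each formed ordinary coalition then puts its members from $B$ exactly at level $\Lambda$, and gives its helpers zero.

Consider an unformed sensor, with member $h\in H$. Participant $h$ is at level $\Lambda$ or $\lambda_h-2\varepsilon$. Each helper of the sensor is at level $0$ or $\Lambda+2\varepsilon$. All these levels are below $\lambda_h-\varepsilon$, so the sensor blocks.

Both cases contradict stability. ∎

An *obstruction* is an unstable triangle or, if there is no unstable triangle, a violation. A mechanism that guarantees stability has no obstruction.

### A.3 Equivalence to Bargaining

Lemmas 3–5 assume that there is no obstruction. Lemma 3 needs only (R1), while Lemmas 4 and 5 assume regularity.

**Lemma 3.** *If $|B|\ge2$ and $u(B)$ is in the strict core, then $u(B)=\pi(B)$.*

*Proof.* All utilities are positive. Suppose that $H\ne\varnothing$. Every nonempty $S\subseteq B\setminus H$ is a proper subset of $B$, so $v_B(S)<\sum_{i\in S}u_i(B)$. Budget balance gives (∗), and $B$ is a violation.

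Hence $H=\varnothing$. Let $S$ attain $\Lambda$. Then
$$\sum_{i\in S}u_i(B)\le\sum_{i\in S}f_i(\Lambda)=v_B(S).$$
The strict core inequalities force $S=B$. Budget balance then forces $u_i(B)=f_i(\Lambda)$ for all $i$. ∎

**Lemma 4.** *If $\pi(G)$ is in the core of $(G,v)$, then $u(G)=\pi(G)$.*

*Proof.* We may assume $|G|\ge2$. First suppose that $x=\pi(G)$ is in the strict core. For $s\in[0,1]$, put
$$v_s=s\,v+(1-s)\,v(G)\,e_G\in\mathcal D.$$
All these games have bargaining allocation $x$, and $x$ is in the strict core of each.

Let $J=\{s:u(G,v_s)=x\}$. By (R2), $J$ is closed. By Lemma 3, $J$ is also the set of $s$ for which $u(G,v_s)$ is in the strict core of $v_s$. This set is open in $[0,1]$ by (R2), and it contains $0$ by (R1). Hence $1\in J$.

If $\pi(G)$ is only in the core, apply the first case to $v+\eta\,e_G$ and let $\eta\downarrow0$. ∎

Call a game on $B$, with $|B|\ge2$, *strictly internally stable* if every nonempty $S\subsetneq B$ has a member $i$ with $u_i(S)<u_i(B)$. Taking singletons shows that all its utilities are positive.

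**Lemma 5.** *If $B$ is strictly internally stable, then $u(B)$ is in the strict core.*

*Proof.* A *base* of a game $(B,v_B)$ is a set $A\subseteq B$ such that $v_B(T)=v_B(T\cap A)$ for every proper subset $T$ of $B$. The set $B$ itself is a base. Suppose that the lemma fails. Among all counterexamples $B$ and their bases $A$, choose a pair minimizing $|A|$. We show that $B$ is a violation.

**First, $H$ meets $A$.** If every nonempty proper subset had a lower level than $B$, then $\pi(B)$ would be in the strict core. Lemma 4 would then show that $B$ is not a counterexample. So some proper subset $S_0$ attains $\Lambda$.

The set $S_0\cap A$ has the same positive saving as $S_0$, and hence at least the same level. We may thus assume $S_0\subseteq A$. Since $S_0$ has maximum level, $\pi(S_0)$ is in its core. Lemma 4 gives $u_i(S_0)=f_i(\Lambda)$ for $i\in S_0$. By strict internal stability, some member of $S_0$ belongs to $H$.

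**Second, (∗) holds.** Suppose that $X=S\cup W$ is a coalition of the kind forbidden by (∗), and let $v_X$ be its saving function. Strict internal stability of $B$ implies $W\ne\varnothing$. Also $v_X(X)>0$, so the level $\mu$ of this game is positive. Choose
$$0<\eta<\sum_{w\in W}f_w(\mu),\qquad v'\triangleq v_X+\eta\,e_X.$$
By (R3), all utilities in $(X,v')$ are positive, and each $i\in S$ receives more than $u_i(B)$.

Under $v'$, let $Y\subseteq X$ be an inclusion-minimal nonempty set with $u_i(Y)\ge u_i(X)$ for all $i\in Y$. Such a set exists, because $X$ qualifies. Positivity gives $|Y|\ge2$, and minimality makes $Y$ strictly internally stable.

For every $T\subsetneq Y$,
$$v'(T)=v_B(T\cap S)=v_B(T\cap S\cap A).$$
So $Y\cap S\cap A$ is a base of $Y$. It is smaller than $A$, because $H$ meets $A$ and misses $S$. By the choice of $(B,A)$, the vector $u(Y)$ is in the strict core. By Lemma 3, it equals $\pi(Y)$. There are three cases.

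- **$Y\subseteq S$.** Then $Y$ is a proper subcoalition of $B$, with its original game, in which everyone receives more than in $B$. This contradicts strict internal stability.
- **$Y\ne X$ and $Y$ contains some $w\in W$.** Then $v'(Y)=v'(Y\setminus\{w\})$. The strict core inequalities for $\{w\}$ and $Y\setminus\{w\}$ contradict budget balance.
- **$Y=X$.** The strict core inequality for $S$ shows that the members of $W$ together receive less than $\eta$. But $u(Y)=\pi(Y)$ puts each of them at a level above $\mu$. This contradicts the choice of $\eta$.

Thus (∗) holds. So $B$ is a violation, contrary to assumption. ∎

**Proof of Theorem 1.** *(a) implies (c).* We use only the absence of obstructions.

Let $(G,v)$ be internally stable under $u$, with $|G|\ge2$. By (R3), $(G,v+\eta\,e_G)$ is strictly internally stable for every $\eta>0$. By Lemmas 5 and 3, its utility vector is in its strict core and equals its bargaining allocation. Letting $\eta\downarrow0$ shows that $u(G)=\pi(G)$ and that this vector is in the core.

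Conversely, suppose that $\pi(G)$ is in the core. Lemma 4 gives $u(G)=\pi(G)$. By budget balance, no subcoalition gives all its members more, so $G$ is internally stable under $u$.

Finally, $\pi(G)$ is in the core exactly when no subcoalition has a higher level. This is internal stability under $\pi$. Singletons are trivial, so (c) follows.

*(c) implies (b).* Under any mechanism, the coalitions of a stable structure are internally stable. If a blocking coalition is not internally stable, one of its proper subsets also blocks. Hence a structure is stable exactly when its coalitions are internally stable and no internally stable coalition blocks it. By (c), this condition is the same for $u$ and $\pi$, and the payments agree.

*(b) implies (a).* A bargaining mechanism always has a stable structure, as noted in Section 3.4. ∎

### A.4 Hardness of Deciding Stability

**Lemma 6.** *If a mechanism satisfies (R1), has an obstruction, and has an infinite set $I$ of interchangeable participants, then the NP-hardness conclusion of Theorem 2 holds.*

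*Proof.* The obstruction gives a fixed instance on a set $\mathcal N_0$ that has no stable structure, even after null participants from $I$ are added. Let $V$ be the largest saving of a coalition in that instance.

We reduce from graph 3-coloring. Given a graph, a *gadget* has a participant $o$ and, for each vertex $x$, participants $c_x,a_{x1},a_{x2},a_{x3}$. It has the following nodes, each padded to size $K$ with private participants.

- For each vertex $x$ and color $\gamma$, a *vertex node* contains $c_x$ and the two participants $a_{x\gamma'}$ with $\gamma'\ne\gamma$.
- For each edge $xy$ and color $\gamma$, an *edge node* contains $a_{x\gamma}$, $a_{y\gamma}$ and $o$.

For each $i\in\mathcal N_0$, create $K-1$ gadgets. Add an *output node* consisting of $i$ and their $K-1$ participants $o$. All gadgets are disjoint and use members of $I\setminus\mathcal N_0$.

Add these nodes to the fixed instance. Each new node contains at most one member of $\mathcal N_0$, so its game is a multiple of its unanimity function. By (R1), we can choose the output savings so that every member receives more than $V$. Choose $r_1>r_2$ larger than all output utilities. Give vertex nodes saving $Kr_1$ and edge nodes saving $Kr_2$. These nodes divide their savings equally, by interchangeability.

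The instance belongs to $\mathcal D$, has polynomial size, and uses a fixed finite set of savings. Every coalition other than a new node saves at most $V$.

Suppose that the graph has a proper coloring. In each gadget, form the vertex nodes of that coloring. Form all output nodes, and leave everyone else alone. Every vertex node and every edge node contains someone who already receives $r_1$, so none blocks. Any other coalition with positive saving, apart from the formed output nodes, saves at most $V$ and meets $\mathcal N_0$. It cannot block, since members of $\mathcal N_0$ already receive more than $V$. The structure is stable.

Now suppose that the graph has no proper coloring and that a stable structure exists. In each gadget, exactly one vertex node forms for each vertex. Indeed, the three nodes intersect, and they would block if none formed. The resulting coloring has a monochromatic edge. Its edge node in that color blocks unless some edge node of the gadget is formed. Thus every $o$ lies in a formed edge node, and no output node forms.

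Delete the members of all formed vertex and edge nodes. This removes every $c_x$ and every $o$, so no new node remains complete. What is left is a stable structure of the fixed instance with added null participants from $I$. This is a contradiction. ∎

**Proof of Theorem 2.** By Section A.3, a regular mechanism without obstructions guarantees stability. So there is an obstruction, and Lemma 6 applies. ∎

**Proof of Theorem 3.** Suppose that there is no obstruction. By Lemma 3, participant $3$ receives her bargaining utility in $v_a$. This is a positive constant, since the total saving is $1$ for every $a$. But the strict core inequality for $\{1,2\}$ gives her less than $a$, which is impossible for small $a$. Hence there is an obstruction, and both conclusions follow.

A positively weighted Shapley value divides each unanimity term in proportion to the weights of its members. It satisfies (R1). In $v_a$ it gives everyone positive utility and gives participant $3$ less than $a$, so it is in the strict core.

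The nucleolus divides unanimity games equally. It maximizes the smallest slack in the core inequalities, so it lies in the strict core whenever that is nonempty. ∎

### A.5 Approximate Stability of the Shapley Value

**Proof of Theorem 4.** The upper bound uses a standard potential argument, as in [15]. There is a function $P$ with $P(\varnothing)=0$ and $u_i(G)=P(G)-P(G\setminus\{i\})$ [14]. For submodular costs, $u_i(G)$ is nondecreasing in $G$ [10]. Hence utilities and $P$ are nonnegative, and for all coalitions $G$ and $S$,
$$P(G)-P(G\setminus S)\le\sum_{i\in G\cap S}u_i(G),\qquad P(S)\ge\max_{i\in S}u_i(S)\ge\frac{v(S)}K.$$

Choose a structure maximizing the sum of $P$ over its coalitions. Forming $S$ and removing its members from their coalitions cannot increase this sum. So the current utilities of the members of $S$ total at least $v(S)/K$. They cannot all improve by a factor greater than $K$.

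For the lower bound, let $k=K/2$. Take disjoint sets $X_0,X_1,X_2$ of size $k$, with indices modulo $3$, and put
$$v=(k+1)\sum_{t=0}^{2}\ \sum_{x\in X_t}e_{X_{t+1}\cup\{x\}}.$$
Each term contained in a coalition gives Shapley utility $1$ to each of the term's members. Thus $X_{t-1}\cup X_t$ gives $1$ to each member of $X_{t-1}$ and $k$ to each member of $X_t$.

The sets $X_{t+1}\cup\{x\}$ pairwise intersect, so at most one coalition of any structure has positive saving. If there is none, $X_0\cup X_1$ blocks for every $\alpha$.

Otherwise, that coalition contains terms of only one index $t$, since terms of two indices together involve at least $2k+1$ participants. Members of $X_t$ then receive at most $1$, and members of $X_{t-1}$ receive $0$. For every $\alpha<k$, the coalition $X_{t-1}\cup X_t$ gives each member more than $\alpha$ times her current utility. ∎

### A.6 Convergence to Stable Coalition Structure

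**Proof of Theorem 5.** By Theorem 1(c), all participants rank internally stable coalitions by level. A remaining internally stable coalition of highest level is therefore marked by all its members.

If the outcome were blocked, some internally stable coalition $G$ would block it. Consider the first round in which a member of $G$ leaves. All of $G$ was available in that round, so this member receives at least her utility in $G$. This is a contradiction.

There are $O(n^K)$ coalitions and at most $n$ rounds, which gives the stated bound. ∎

### A.7 Energy Sharing Instances

**Proof of Proposition 1.** The function $\psi$ is increasing, subadditive, positively homogeneous and onto $\mathbb R$.

First allow time-varying capacities in (1), so that $0\le b(t)\le\mathsf B_G(t)$. Since $\psi$ is increasing, we may set $\mathsf B_i(T)=0$ without changing any cost.

**Time-varying capacities can be simulated.** Let $\bar{\mathsf B}_i=\max_t\mathsf B_i(t)$ and $d_i(t)=\bar{\mathsf B}_i-\mathsf B_i(t)$. Give user $i$ the constant capacity $\bar{\mathsf B}_i$. Replace slot $t$ by two slots, with net loads $y_i(t)-d_i(t)$ and $d_i(t)$.

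For a group $G$, write its storage after these two slots as $\sigma(t)+d_G(t)$ and $s(t)$, with $s(0)=0$. The new objective is
$$\sum_{t=1}^T\Big[\psi\big(y_G(t)+\sigma(t)-s(t-1)\big)+\psi\big(s(t)-\sigma(t)\big)\Big].\tag{5}$$
A feasible original schedule $b$ gives a feasible new schedule of equal cost by setting $\sigma=s=b$.

Conversely, given a feasible new schedule, put $b(t)=\max(\sigma(t),0)$ and $b(0)=0$. Then $0\le b(t)\le\mathsf B_G(t)$, and $b(t)$ lies between $\sigma(t)$ and $s(t)$. Hence
$$\psi(s(t)-\sigma(t))=\psi(s(t)-b(t))+\psi(b(t)-\sigma(t)).$$
By subadditivity, the original cost in slot $t$ is at most
$$\psi\big(y_G(t)+\sigma(t)-s(t-1)\big)+\psi\big(b(t)-\sigma(t)\big)+\psi\big(s(t-1)-b(t-1)\big).$$
The sum of these bounds equals (5) minus $\psi(s(T)-b(T))$. The subtracted term is nonnegative, because $b(T)=0$. So the two models have the same cost function.

**The time-varying model is rich.** Restriction and relabeling are immediate. A user with no load and no battery is null. Scaling all loads and capacities scales the savings. Concatenating two horizons adds their cost functions, since capacity is zero between them.

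To realize a multiple of $e_Q$ for $Q=\{1,\dots,k\}$, use $k-1$ slots. User $1$ has net load $-q$ in slot $1$, and user $k$ has net load $q$ in slot $k-1$. Each user $j$ with $1<j<k$ has capacity $q$ at the end of slot $j-1$. All other loads and capacities are zero. The surplus can reach the demand exactly when all of $Q$ is present. The saving function is therefore $(\mathsf C^+_{\rm g}-\mathsf C^-_{\rm g})\,q\,e_Q$.

Finally, append for each user one slot without storage in which only that user has a load. This leaves the savings unchanged. Since $\psi$ is onto, these loads can set the standalone costs to the prescribed values. ∎
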